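# Robust Clustering under Arbitrary Label and Feature Shifts: Sharp Thresholds for the Number of Samples per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients can differ in their label frequencies, their feature distributions, and the concept that links features to labels. Guo, Tang and Lin proposed that clustering should respond to the last difference only, and designed FedRC for this purpose. In this paper, we give every client its own arbitrary label and feature shift, and determine how much local data is needed to recover $K$ concepts. We first show that the FedRC objective can give the correct clustering the lowest score among all hard clusterings. We then prove that $4K-2$ samples per client are necessary and sufficient when $K$ is known, and $4K$ when it is not. An explicit objective attains the second bound. For generic concepts, logarithmically many samples suffice whatever the shifts, and our bound is within five samples of optimal. When the shifts are also generic, we find the exact capacity: on a large finite feature space with at least $n$ classes, $n$ samples per client identify $K$ concepts if and only if $K<n!$.

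## 1 Introduction

FL trains models across many clients, each of which may hold only a few labeled examples. The clients rarely share a distribution. Clustered FL therefore trains several models and must decide which clients belong together.

**Distribution shifts in FL.** Guo et al. (2024) distinguish three ways in which two clients can differ.

- *Label shift:* they share $P(x\mid y)$.
- *Feature shift:* they share $P(y\mid x)$.
- *Concept shift:* they differ in $P(y\mid x)$ although both marginals agree.

Their *principle of robust clustering* asks that only the third kind of difference should split a cluster. They prove convergence results for FedRC and support its clustering behavior by experiments, leaving a theory of that behavior to future work.

**The challenge of simultaneous shifts.** When label and feature shifts act together, a concept is a large family of distributions, and no two clients need have the same one. A client with little data cannot estimate its own shift. Pooling does not help, since the average of two clients with one concept can have another concept. It is thus unclear whether any fixed local sample size suffices, even with unlimited clients.

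**Our contributions are as follows:**

- We show that the principle prescribes a unique clustering, and that scoring each cluster by its pooled data, as FedRC does, cannot single it out (Section 3).
- We give an objective whose zeros are exactly the correct sets of concepts, and prove the sharp thresholds $4K-2$ and $4K$ (Section 4).
- We determine how many generic concepts can be resolved (Section 5). With $C$ classes, the answer is governed by the largest multinomial coefficient
$$N(n,C)=\max_{\lambda_1+\dots+\lambda_C=n}\frac{n!}{\lambda_1!\cdots\lambda_C!}.$$

| Concepts | Shifts | $n$ samples identify $K$ concepts when | Sharpness | $n=C=10$ |
|---|---|---|---|---|
| arbitrary | arbitrary | $4K-2\le n$ | exact | $K\le 3$ |
| generic | arbitrary | $K\le N(n-5,C)$ | within five samples | $K\le 120$ |
| generic | generic | $K<N(n,C)$ | exact | $K\le 3{,}628{,}799$ |

## 2 Related Works

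**Clustered federated learning.** The guarantees for IFCA (Ghosh et al., 2020) and FedEM (Marfoq et al., 2021) concern clients built from finitely many fixed distributions. FedRC and later methods, including FLUX (Fenoglio et al., 2025) and FedDAG (Pramanik et al., 2026), target several kinds of shift. We know of no earlier identification theorem that allows arbitrary client-specific shifts of both kinds.

**Simultaneous label and feature shift.** Multiplication of a density by $a(x)b(y)$ is the factorizable joint shift of He et al. (2022). It is known to be a composition of the two pure shifts; see Tasche (2026). The invariance of odds ratios and the scaling of tables to given marginals are classical (Sinkhorn, 1967; Mosteller, 1968). So is the removal of such factors by conditioning or pairing (Andersen, 1970; Liang and Qin, 2000). The closest latent-class model is the mixed Rasch model (Rost, 1990), in which responses are binary and all subjects answer a common list of items.

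**Mixtures with grouped samples.** Without shifts, $K$ components are identified by groups of $2K-1$ samples, and by $2K$ if $K$ is unknown. Three samples suffice for linearly independent components (Teicher, 1963; Allman et al., 2009; Rabani et al., 2014; Vandermeulen and Scott, 2019). Vandermeulen and Saitenmacher (2022) interpolate between these regimes. These bounds count distinct client distributions, of which we may have infinitely many. Section 4 builds on their annihilation and moment-matching ideas.

Generic results usually rest on Kruskal's theorem, which splits the observations into two large groups and a small one. For example, it identifies $\lfloor (n-2)/2\rfloor!$ Plackett–Luce components on $n$ items (Zhao et al., 2016). We avoid this halving by using a Kneser theorem for coordinatewise products (Mirandola and Zémor, 2015), and by adapting the tangent-space argument behind the trisecant lemma (see Chiantini and Ciliberto, 2002).

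## 3 Revisiting Robust Clustering: An Identifiability Perspective

**Setting.** Let $\mathcal X$ be a Borel subset of a Euclidean space, with a reference probability measure $\mu$ that is not a point mass. Labels lie in $[C]$, with $C\ge2$. A *client* is a strictly positive density $P(x,y)$ with respect to $\mu$ times counting measure.

For positive functions, write $\kappa\sim\kappa'$ if $\kappa'(x,y)=a(x)b(y)\kappa(x,y)$ almost everywhere for some positive $a,b$. A *concept* is an equivalence class. Define the odds ratio
$$\psi_\kappa(q)=\frac{\kappa(x,y)\kappa(x',y')}{\kappa(x,y')\kappa(x',y)},\qquad q=(x,x',y,y').$$
Fixing $y'$ and a typical $x'$ shows that $\kappa\sim\kappa'$ if and only if $\psi_\kappa=\psi_{\kappa'}$ almost everywhere. The following consequence of classical scaling shows that the principle forces this definition.

**Proposition 3.1.** *The relation $\sim$ is the only equivalence relation on clients that joins all pairs related by a label shift or a feature shift, and separates all pairs related by a concept shift.*

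A *federation* is a jointly measurable random client $P$ whose concept takes finitely many values, each with positive probability. The shifts $(a,b)$ may have any distribution, which may depend on the concept. Each client draws $n$ independent samples, so unlimited clients reveal exactly
$$T_n=\mathbb E\,[P^{\otimes n}].$$

We adapt the terminology of Vandermeulen and Scott (2019). A federation with $K$ concepts is *$n$-identifiable* if every federation with at most $K$ concepts and the same $T_n$ has the same set of concepts. It is *$n$-determined* if this holds with no bound on the competitor's number of concepts.

**Pooled objectives fail to achieve the principle.** Choose $\mathcal X_0$ with $0<\mu(\mathcal X_0)<1$. For $|t|<1$, let $P_t$ be constant on each of the four cells formed by $\{\mathcal X_0,\mathcal X_0^c\}$ and $\{y=1,\ y\ne1\}$, with cell masses
$$\frac14\begin{pmatrix}1+t&1\\1&1-t\end{pmatrix}.\tag{1}$$
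The odds ratio of this table is $1-t^2$. Hence $P_s\sim P_t$ exactly when $|s|=|t|$.

A *pooled objective* scores a partition by $\sum_k\pi_k\Phi(\bar P_k)$, where $\pi_k$ is the mass of cluster $k$ and $\bar P_k$ is its average distribution. FedRC maximizes
$$\mathbb E\log\sum_k\omega_{i;k}\frac{P(y\mid x;\theta_k)}{P(y;\theta_k)}.$$
With hard assignments $\omega$ and exactly fitted cluster models, this is the pooled objective in which $\Phi$ is the mutual information of $x$ and $y$.

**Proposition 3.2.** *Take four equally weighted clients $P_{\pm s},P_{\pm t}$, with $0<s<t<1$. Every pooled objective gives the correct partition the same score as a single cluster. For FedRC this score is zero, the minimum over partitions, while an incorrect partition into two clusters has a positive score.*

Both propositions are proved in Appendix A.

## 4 Our Approach: The Swap Objective

### 4.1 Objective function

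We compare two samples from one client with the same samples after their labels are exchanged. The factors $a$ and $b$ affect both arrangements equally.

Let $p_\theta(y\mid x)>0$ be a classifier, which represents a concept. Let $G$ be the unit-norm feature map of a Gaussian kernel on $\mathcal X^2$, and let $e_{yy'}$ be the standard basis of $\mathbb R^{C\times C}$. For $Z=(X,Y)$ and $Z'=(X',Y')$, put
$$h_\theta(Z,Z')=\tfrac1{\sqrt2}\,p_\theta(Y'\mid X)\,p_\theta(Y\mid X')\,(e_{YY'}-e_{Y'Y})\otimes G(X,X').$$
Define $\Delta(P,\theta)=\|\mathbb E_{P\otimes P}h_\theta\|^2$. Given $\Theta=(\theta_1,\dots,\theta_K)$, a client with $4K$ samples computes
$$\ell(\Theta)=\prod_{k=1}^K\big\langle h_{\theta_k}(Z_{4k-3},Z_{4k-2}),\,h_{\theta_k}(Z_{4k-1},Z_{4k})\big\rangle .$$
The objective is the average of this local loss over clients:
$$\mathcal L(\Theta)=\mathbb E\,\ell(\Theta)=\mathbb E\prod_{k=1}^K\Delta(P,\theta_k).\tag{2}$$
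It involves no clustering weights and no estimate of any shift.

**Theorem 4.1 (Correctness).** *For every federation, $\mathcal L(\Theta)\ge0$, with equality if and only if each of its concepts is represented in $\Theta$. If there are $K$ concepts, then at every zero the rule $P\mapsto\arg\min_k\Delta(P,\theta_k)$ gives the clustering prescribed by the principle.*

*Suppose also that a class $\mathcal H$ of classifiers represents all $K$ concepts and has an $\epsilon$-net of size $\mathcal N$ in supremum norm. Let $\hat\Theta$ minimize over $\mathcal H^K$ the average of $\ell$ on $M$ independent clients. With probability at least $1-\delta$,*
$$\mathbb E_P\min_k\Delta(P,\hat\theta_k)\le\Big(16K\epsilon+\sqrt{8\log(2\mathcal N^K/\delta)/M}\Big)^{1/K}.$$

In particular, the number of concepts is the least $K$ for which (2) has a zero.

### 4.2 The sharp number of samples per client

**Theorem 4.2 (Worst-case thresholds).** *Let $K\ge1$.*

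1. *Every federation with $K$ concepts is $(4K-2)$-identifiable and $4K$-determined.*
2. *There are two federations with disjoint sets of $K$ concepts and the same $T_{4K-3}$.*
3. *There are two federations with disjoint sets of $K$ and $K+1$ concepts and the same $T_{4K-1}$.*

Arbitrary simultaneous shifts therefore exactly double the classical thresholds $2K-1$ and $2K$. By part 3, no local loss using fewer than $4K$ samples can have the zero set described in Theorem 4.1. Proofs are in Appendix B.

## 5 The Capacity of Robust Clustering

The hard examples above use concepts that differ in a single odds ratio. Typical concepts need exponentially fewer samples.

Call $K$ concepts *$D$-generic* if they have representatives $\kappa_k$ such that, for a set of $(x_1,\dots,x_D)$ of positive $\mu^D$-measure, the $KCD$ numbers $\kappa_k(x_j,y)$ are algebraically independent over $\mathbb Q$. There are two main examples.

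- If $|\mathcal X|=D$ and $\mu$ has full support, almost every $K$-tuple of positive tables is $D$-generic.
- Let $g$ be a feature extractor that is not almost surely confined to a subspace of dimension below $D$. The softmax concepts $\kappa_k(x,y)=\exp\langle\theta_{k,y},g(x)\rangle$ are $D$-generic for almost all heads $\theta$. Indeed, the $g(x_j)$ are linearly independent with positive probability. At such points the map from heads to logits is onto, and Fubini's theorem applies.

### 5.1 Generic concepts under arbitrary shifts

**Theorem 5.1.** *Let $n\ge6$, $K\le N(n-5,C)$ and $D\ge n(KC+1)^2$. Every federation with $K$ concepts that are $D$-generic is $n$-identifiable.*

The exceptional set concerns the true concepts only. The shifts, their probabilities and the competing concepts may all be chosen adversarially.

### 5.2 The exact capacity

Now let $\mathcal X$ be finite, with $\mu$ of full support. Suppose the federation draws client types $P_{k,j}=a_{k,j}b_{k,j}\kappa_k$ from a finite list, with probabilities $\pi_{k,j}>0$. A *margin* $F$ consists of a multiset $\{x_1,\dots,x_n\}$ of features and a vector $\lambda$ of label counts with sum $n$. Put
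$$w_{F,k}=\sum_j\pi_{k,j}\prod_{i=1}^n a_{k,j}(x_i)\prod_{c=1}^C b_{k,j}(c)^{\lambda_c}.\tag{3}$$
Call the list *rich* if the linear map $\pi\mapsto w$ is onto. Different margins give different monomials in $(a,b)$, so almost every sufficiently long list of shifts is rich.

**Theorem 5.2.** *Let $n\ge2$, $D_0=(n+C)(C+1)^2$ and $D=|\mathcal X|>12C^4D_0^2$. Fix $K$ concepts that are $D$-generic, and a rich list of client types.*

1. *If $K<N(n,C)$, the federation is $n$-identifiable for almost every $\pi$.*
2. *If $K\ge N(n,C)$, it is $n$-identifiable for no $\pi$. Every $K$-tuple of concepts sufficiently close to the true one is consistent with $T_n$.*

**Corollary 5.3.** *Let $n_0=\min\{n:N(n,C)>K\}$. On sufficiently large finite feature spaces, the least $n$ that identifies $K$ generic concepts under all shifts lies between $n_0$ and $n_0+5$. For fixed $C$ and $K\to\infty$, it equals*
$$\log_CK+\tfrac{C-1}{2}\log_C\log K+O(1).$$

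The corollary follows from the two theorems and Stirling's estimate $N(n,C)\asymp C^nn^{-(C-1)/2}$. Without shifts, three samples would suffice for every $K$ on a large feature space. The theorems are proved in Appendices C–E.

## 6 Conclusion, Limitations, and Future Works

Concepts can be separated from arbitrary label and feature shifts with a bounded amount of data per client. The required amount is linear in $K$ in the worst case and logarithmic for generic concepts.

Our model assumes one concept per client and a common support. We recover the set of concepts; assigning an individual client without error is impossible at a fixed sample size. We give no efficient global optimizer for (2), and Section 5 does not bound the number of clients. These two questions remain open, as does the five-sample gap in Corollary 5.3.

## A Proof of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** The two pure shifts multiply a density by $b(y)$ or by $a(x)$, so they generate $\sim$.

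Suppose $P'=abP$ has the marginals of $P$. At a label $y$ maximizing $b$, we have $P'(y\mid x)\ge P(y\mid x)$, strictly unless $b$ is constant. Equality of the marginals forces $b$ to be constant, and then $P'=P$. Thus $\sim$ separates concept shifts.

For uniqueness, let $P\not\sim P'$, and consider the convex function
$$\beta\mapsto\int\log\sum_yP(y\mid x)e^{\beta_y}\,dP'_X(x)-\langle\beta,P'_Y\rangle .$$
It is invariant under adding constants to $\beta$. Its slope at infinity in a nonconstant direction is $\max_y\beta_y-\langle\beta,P'_Y\rangle>0$, so it has a minimizer. Let $Q$ have feature marginal $P'_X$ and $Q(y\mid x)\propto P(y\mid x)e^{\beta_y}$ at this minimizer. Stationarity gives $Q_Y=P'_Y$. Any admissible relation joins $P$ to $Q$ and separates $Q$ from $P'$. It therefore separates $P$ from $P'$. ∎

**Proof of Proposition 3.2.** Both correct clusters average to $P_0$, as does the whole federation. Under $P_0$, features and labels are independent. The clusters $\{P_s,P_t\}$ and $\{P_{-s},P_{-t}\}$ average to $P_{\pm(s+t)/2}$, which have positive mutual information. ∎

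## B Proof of Theorems 4.1 and 4.2

**Lemma B.1.** *$\Delta(P,\theta)=0$ if and only if $P\sim p_\theta$.*

*Proof.* Define
$$r_{P,\theta}(q)=P(x,y)P(x',y')p_\theta(y'|x)p_\theta(y|x')-P(x,y')P(x',y)p_\theta(y|x)p_\theta(y'|x').$$
This is a positive multiple of $\psi_P(q)-\psi_{p_\theta}(q)$. The $e_{yy'}$ component of $\sqrt2\,\mathbb Eh_\theta$ is $\int r_{P,\theta}\,G\,d\mu^2$. The Gaussian kernel has a positive Fourier transform, so this integral vanishes only if $r_{P,\theta}(\cdot,\cdot,y,y')=0$ almost everywhere. ∎

**Proof of Theorem 4.1.** The first two assertions follow from (2) and Lemma B.1.

The loss $\ell$ is a product of $4K$ classifier outputs and a factor in $[-1,1]$ that does not depend on $\Theta$. It is therefore bounded by one and $4K$-Lipschitz in supremum norm. Hoeffding's inequality on the product net bounds the uniform deviation of the empirical loss by
$$8K\epsilon+\sqrt{2\log(2\mathcal N^K/\delta)/M}.$$
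Since $\mathcal L$ has a zero in $\mathcal H^K$, the value $\mathcal L(\hat\Theta)$ is at most twice this. Finally, Jensen's inequality gives $\mathbb E_P\min_k\Delta(P,\hat\theta_k)\le\mathcal L(\hat\Theta)^{1/K}$. ∎

**Proof of Theorem 4.2.** Represent concepts by classifiers. Let the two federations have concept sets $\mathcal K$ and $\mathcal K'$, with $|\mathcal K|=K$.

*Determinedness.* If they share $T_{4K}$, then (2) vanishes at $\Theta=\mathcal K$ for both. Hence $\mathcal K'\subseteq\mathcal K$. Now $|\mathcal K'|\le K$, and the same argument gives the reverse inclusion.

*Identifiability.* Suppose they share $T_{4K-2}$, with $|\mathcal K'|\le K$ and $\mathcal K'\ne\mathcal K$. Then $I=\mathcal K\setminus\mathcal K'$ is nonempty. So is $I'=\mathcal K'\setminus\mathcal K$, since otherwise the second federation would be $(4K-4)$-determined.

For $\kappa\in I$, the function
$$q\mapsto\mathbb E\Big[r_{P,\kappa}(q)\prod_{\theta\in\mathcal K\setminus\{\kappa\}}\Delta(P,\theta)\Big]$$
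is determined almost everywhere by $T_{4K-2}$. It vanishes for the first federation. For the second it equals
$$\sum_{\kappa'\in I'}c_{\kappa'}(q)\big(\psi_{\kappa'}(q)-\psi_\kappa(q)\big),$$
with $0<c_{\kappa'}(q)<\infty$ almost everywhere.

Thus, at almost every $q$, each odds ratio from $I$ is an average, with strictly positive weights, of those from $I'$. The same holds with $I$ and $I'$ exchanged. Considering the largest of these numbers shows that all are equal. A concept in $I$ then equals a concept in $I'$, a contradiction.

*Lower bounds.* Let $m$ be even, and put $t_j=(2j-m)/(m+1)$ for $0\le j\le m$. By (1), $P_t^{\otimes(m-1)}$ is a polynomial in $t$ of degree below $m$. Its $m$-th finite difference vanishes:
$$\sum_{j\text{ even}}2^{1-m}\binom mjP_{t_j}^{\otimes(m-1)}=\sum_{j\text{ odd}}2^{1-m}\binom mjP_{t_j}^{\otimes(m-1)}.$$
Each side defines a federation. The concepts correspond to the values of $\min(j,m-j)\in\{0,\dots,m/2\}$, which has the parity of $j$. Taking $m=4K-2$ proves part 2, and taking $m=4K$ proves part 3. ∎

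## C Algebraic Tools

Let $W_\lambda$ be the set of label words with count vector $\lambda$, called their *type*. A type is *balanced* if its entries differ by at most one. For a balanced type of length $m$, we have $|W_\lambda|=N(m,C)$. For a tuple $S=(x_1,\dots,x_m)$, define
$$\phi_{S,\lambda}(\kappa)=\Big(\prod_j\kappa(x_j,y_j)\Big)_{y\in W_\lambda}.$$
A shift multiplies this vector by a positive scalar. Hence, for almost every $S$,
$$T_m(S,\cdot)\big|_{W_\lambda}=\sum_kw_k\,\phi_{S,\lambda}(\kappa_k),\qquad 0<w_k<\infty,\tag{4}$$
where the weights depend on $(S,\lambda)$. Products and quotients of vectors are coordinatewise below.

**Lemma C.1 (General position).** *Let $\mathbb L\subset\mathbb R$ be a field. Suppose the entries of $\kappa>0$ on $S$ are algebraically independent over $\mathbb L$, except possibly at one point, where they lie in $\mathbb L$. Then $\phi_{S,\lambda}(\kappa)$ lies in no proper subspace defined over $\mathbb L$.*

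*Proof.* A word of given type is determined by all but one of its letters. The coordinates are therefore distinct monomials with nonzero coefficients in $\mathbb L$. ∎

Thus generic concepts can be added one at a time to a linearly independent family, which stays independent until it fills the space.

Competing concepts may depend on the true ones in any way. The next lemma finds points at which this dependence is local. It is a finite version of the construction of Morley sequences in model theory.

**Lemma C.2 (Extraction).** *Let each of $D\ge m(t+1)^2$ points $x$ carry real tuples $s_x$ and $z_x$. Suppose the entries of all the $s_x$ are jointly algebraically independent over $\mathbb Q$, and each $z_x$ has at most $t$ entries. There are a field $\mathbb F\subset\mathbb R$ and a set $S$ of $m$ points with the following property. The fields $\mathbb F_x=\mathbb F(s_x,z_x)$, $x\in S$, have transcendence bases $\beta_x\supseteq s_x$ over $\mathbb F$ that are jointly algebraically independent over $\mathbb F$.*

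*Proof.* We maintain a field $\mathbb F$, initially $\mathbb Q$, and a pool of points whose $s$-entries are algebraically independent over $\mathbb F$. Call a subset of the pool independent if the transcendence degrees over $\mathbb F$ of its tuples $(s_x,z_x)$ add up. If a maximal independent subset has at least $m$ points, we are done.

Otherwise, adjoin its tuples to $\mathbb F$ and remove its points. Their $z$-entries lower the transcendence degree of the remaining $s$-entries by at most $(m-1)t$. Removing at most that many further points restores the invariant.

By maximality, the transcendence degree of each surviving tuple $(s_x,z_x)$ has dropped. Since $s_x$ is still independent, the transcendence degree of $z_x$ over $\mathbb F(s_x)$ has dropped. This can happen at most $t$ times. But $t+1$ rounds would remove fewer than $D$ points and leave a survivor, so the process must stop successfully. ∎

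**Derivations.** We always take $s_x=(\kappa_k(x,c))_{k,c}$ to be the entries of the true concepts. Extend $\bigcup_{x\in S}\beta_x$ to a transcendence basis of $\mathbb R$ over $\mathbb F$. Let $\partial_{k,x,c}$ be the $\mathbb F$-derivation of $\mathbb R$ that sends $\kappa_k(x,c)$ to itself and every other basis element to zero. In characteristic zero, derivations extend uniquely to algebraic extensions. This gives existence and two properties:

- $\partial_{k,x,c}$ maps $\mathbb F_x$ into itself.
- It vanishes on $\mathbb F_{x'}$ for $x'\in S\setminus\{x\}$.

A derivation, applied coordinatewise, preserves every real subspace defined over a field on which it vanishes.

For subspaces $\Gamma,U\subseteq\mathbb R^B$, let $\Gamma U$ be the span of their coordinatewise products.

**Theorem C.3 (Mirandola and Zémor, 2015, Theorem 3.3 and Lemma 2.7).** *Suppose $\Gamma U$ has full support and is not a direct sum along a nontrivial partition of the coordinates. Then $\dim\Gamma U\ge\dim\Gamma+\dim U-1$.*

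## D Proof of Theorem 5.1

Suppose a competitor has the same $T_n$ and a concept set $\mathcal K'\ne\mathcal K$, with $|\mathcal K'|\le K$. Put $I=\mathcal K\setminus\mathcal K'$, $I'=\mathcal K'\setminus\mathcal K$ and $p=|I|$. Then $p\ge1$ and $|I'|\le p$. Fix a representative $\kappa_i$ for each $i\in\mathcal I=\mathcal K\cup\mathcal K'$, using the generic ones on $\mathcal K$.

Subtract the two versions of (4). For almost every tuple $S$ of length at most $n$ and every type $\lambda$, there is $w\in\mathbb R^{\mathcal I}$ with
$$\sum_iw_i\,\phi_{S,\lambda}(\kappa_i)=0,\qquad w_i\ne0\ \text{ for } i\in I\cup I'.\tag{5}$$

Choose $D$ points at which the true entries are algebraically independent. By Fubini's theorem, we may assume that (5) holds for any $n$ of them, and for any $n-3$ of them followed by almost any pair $(x,x')$. Apply Lemma C.2 with $m=n$ and $t=KC$, taking $z_x$ to be the entries of the concepts in $I'$. Write the resulting set as $A\cup\{x_1,\dots,x_5\}$, with $|A|=n-5$.

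Fix a balanced type $\lambda$ of length $n-5$, and let
$$U_0=\Big\{v\in\mathbb R^{\mathcal I}:\sum_iv_i\,\phi_{A,\lambda}(\kappa_i)=0\Big\}.$$
Since $K\le N(n-5,C)$, the true vectors $\phi_{A,\lambda}(\kappa_k)$ are independent by Lemma C.1. So $U_0$ projects injectively to $\mathbb R^{I'}$, and $\dim U_0\le p$. Define
$$\eta_j=\Big(\frac{\kappa_i(x_j,1)}{\kappa_i(x_j,2)}\Big)_{i\in\mathcal I},\qquad \xi=\frac{\eta_1}{\eta_2},\qquad U=U_0\cap\xi^{-1}U_0,\qquad u=\dim U.$$
We derive incompatible bounds on $u$.

**Step 1: $3u>2p$.** Apply (5) to $(A,x_1,\dots,x_5)$, adding two labels $1$ and three labels $2$ to $\lambda$. Restrict to words that put label $1$ at one of $x_1,x_2$ and at one of $x_3,x_4,x_5$, and label $2$ at the other three. With $\tilde w_i=w_i\prod_{j=1}^5\kappa_i(x_j,2)$, this gives
$$v_j:=\tilde w\,\eta_2\eta_j\in U\qquad(j=3,4,5).$$
In particular, the support $\Sigma$ of $U$ contains $I\cup I'$.

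Scale $w$ so that one coordinate of $v_3$ is $1$. The space $U$ is defined over the field $\mathbb L$ generated by the $\mathbb F_x$ with $x\in A\cup\{x_1,x_2\}$. Hence $(v_3,v_4,v_5)$ has transcendence degree at most $3u-1$ over $\mathbb L$. The coordinates in $I$ of $v_3/v_5=\eta_3/\eta_5$ and $v_4/v_5=\eta_4/\eta_5$ are $2p$ numbers that are algebraically independent over $\mathbb L$. Thus $2p\le3u-1$.

**Step 2: for $i\in I'$ and $j\in\Sigma\setminus\{i\}$, the space $U$ projects onto $\mathbb R^{\{i,j\}}$.** Concepts $i$ and $j$ are distinct. We can therefore choose $q=(x,x',y,y')$ at which their odds ratios differ and such that (5) holds on $(A,x_1,x_2,x,x')$. Let $\psi\in\mathbb R^{\mathcal I}$ list the odds ratios at $q$.

Apply (5), adding the labels $1,2,y,y'$ to $\lambda$. Exchanging labels within $(x_1,x_2)$ and within $(x,x')$ gives $v\in U$ with $v_i\ne0$ and $\psi v\in U$. Then $\psi v-\psi_jv\in U$ is nonzero at $i$ and zero at $j$. Since $j\in\Sigma$, the claim follows.

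**Step 3: $3u\le2p$.** For $k\in\mathcal K$, let $\partial_k=\partial_{k,x_1,1}$ and $\gamma_k=\partial_k\xi/\xi$. The restriction of $\gamma_k$ to $\mathcal K$ is the $k$-th unit vector. Thus the span $\Gamma$ of the all-ones vector and the $\gamma_k$ projects onto $\mathbb R^{\mathcal K}$.

Each $\partial_k$ preserves $U_0$. For $v\in U$, we get
$$\partial_kv\in U_0,\qquad \partial_k(\xi v)=\xi(\gamma_kv+\partial_kv)\in U_0.$$
It follows that $R=\Gamma U$ lies in $U_0+\xi^{-1}U_0$, so
$$\dim R\le2p-u.$$

The support of $R$ is $\Sigma$. Split $\Sigma$ into blocks $B$ such that $R=\bigoplus_BR_B$ and no $R_B$ splits further. Subscripts denote projections, so $R_B=\Gamma_BU_B$. Since $\dim\Gamma_B\ge|B\cap\mathcal K|$, Theorem C.3 gives
$$e_B:=\dim R_B-|B\cap\mathcal K|\ \ge\ \dim U_B-1\ \ge\ 0.$$

Suppose $B$ meets $I'$. If $B$ is a singleton, then $e_B=\dim U_B=1$. Otherwise $\dim U_B\ge2$ by Step 2. In both cases $\dim U_B\le2e_B$. Since $U$ projects injectively to $\mathbb R^{I'}$,
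$$u\le\sum_{B\cap I'\ne\emptyset}\dim U_B\le2\sum_Be_B=2\big(\dim R-|\Sigma\cap\mathcal K|\big)\le2(p-u).$$
This contradicts Step 1. ∎

## E Proof of Theorem 5.2

Write $N=N(n,C)$, and let $V_{S,\lambda}$ be the span of the true vectors $\phi_{S,\lambda}(\kappa_k)$.

**Lemma E.1 (Rigidity).** *Let $n\ge3$ and $K<N$. Let $B$ be a set of $D_0$ points at which the true entries are algebraically independent. Suppose $z>0$ satisfies $\phi_{S,\lambda}(z)\in V_{S,\lambda}$ for every $n$-set $S\subset B$ and every balanced $\lambda$. Then $z\sim\kappa_k$ on $B$ for some $k$.*

*Proof.* Odds ratios on $S\times\operatorname{supp}\lambda$ are quotients of coordinates of $\phi_{S,\lambda}$. This settles $K=1$.

Next let $(n,C,K)=(3,2,2)$. Put $\eta_k(x)=\kappa_k(x,1)/\kappa_k(x,2)$, and define $\eta_0$ from $z$ in the same way. The two balanced types give
$$\eta_0=\alpha\eta_1+\beta\eta_2,\qquad 1/\eta_0=\gamma/\eta_1+\delta/\eta_2$$
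on each triple. Two points determine the coefficients, so they are constant on $B$. Thus $(\alpha+\beta t)(\gamma t+\delta)=t$ at the distinct values $t=\eta_2(x)/\eta_1(x)$, and hence identically. This forces $\alpha\beta=0$, as required.

In the remaining cases, $C\ge3$ or $n\ge4$. Lemma C.2, with $z_x=z(x,\cdot)$ and $t=C$, gives a set $B'\subset B$ of $n+C$ points. Fix $S=\{x_1,\dots,x_n\}\subset B'$ and a balanced $\lambda$. Write $\phi_k=\phi_{S,\lambda}(\kappa_k)$, $V=V_{S,\lambda}$, and
$$\phi_0:=\phi_{S,\lambda}(z)=\sum_kw_k\phi_k.\tag{6}$$
We first show that only one $w_k$ is nonzero. Suppose instead that $w_1w_2\ne0$.

If $C\ge3$, then $\lambda$ uses $d+1\ge3$ labels; let $\chi_1,\dots,\chi_d$ be the indicators $\mathbf 1[y_1=c]$ for $d$ of them. If $C=2$, let $d=2$ and $\chi_i=\mathbf 1[y_i=1]$. Let $\mathcal A$ be the span of $1,\chi_1,\dots,\chi_d$ in $\mathbb R^{W_\lambda}$. With $\tau=w_2/w_1$, define
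$$\Lambda f=\big((\langle f,\chi_i\phi_1\rangle)_i,\ \tau(\langle f,\chi_i\phi_2\rangle)_i\big)\in\mathbb R^{2d},\qquad H=\{\phi_1,\phi_2\}^\perp.$$

**Step 1: $\Lambda H=\mathbb R^{2d}$.** It suffices to show that $\alpha\phi_1=\alpha'\phi_2$, with $\alpha,\alpha'\in\mathcal A$, forces $\alpha=\alpha'=0$. The ratio $\phi_2/\phi_1$ takes different values at different words. So $\alpha$ and $\alpha'$ vanish on any set of at least two words on which both are constant.

For $C\ge3$, this applies to every set $\{y_1=c\}$ with $\lambda_c>0$. For $C=2$, it applies to the words beginning $12$ and to those beginning $21$. Then $\alpha$ and $\alpha'$ are multiples of $\chi_1+\chi_2-1$. Comparing a word beginning $11$ with one beginning $22$ shows that both multiples vanish.

**Step 2: $\Lambda V^\perp$ lies in a subspace $E$ of dimension at most $d$, defined over $\mathbb L=\mathbb F_{x_1}\mathbb F_{x_2}$.** For $k\in\{1,2\}$ and $\chi_i=\mathbf 1[y_j=c]$, apply $\partial=\partial_{k,x_j,c}$ to (6). We have $\partial\phi_k=\chi_i\phi_k$, and $\partial$ kills the other true vectors. Also $\partial\phi_0=\alpha\phi_0$, where $\alpha(y)=\partial z(x_j,y_j)/z(x_j,y_j)$ lies in $\mathcal A$ and has coefficients in $\mathbb L$.

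Pair the result with $f\in V^\perp$. Since $f\perp\phi_0$, we obtain
$$w_k\langle f,\chi_i\phi_k\rangle=\sum_{l=1}^dJ_{(k,i),l}\,\langle f,\chi_l\phi_0\rangle$$
for a $2d\times d$ matrix $J$ over $\mathbb L$ that does not depend on $f$. Take $E$ to be its column space.

**Step 3: a contradiction.** Fix a label $c$ used by $\lambda$, and put $\partial_k=\partial_{k,x_n,c}$ for $k\ge3$. The vectors $\phi_k$ and $\partial_k\phi_k=\mathbf 1[y_n=c]\phi_k$ are independent. Since $K+1\le N$, Lemma C.1 lets us add the other $K-1$ true vectors, so $\partial_k\phi_k\notin V$.

Choose $f\in V^\perp$ with $\langle f,\partial_k\phi_k\rangle\ne0$ for all $k\ge3$. Differentiating $\langle f,\phi_l\rangle=0$ shows that $\langle\partial_kf,\phi_l\rangle\ne0$ exactly when $l=k$. Hence $V^\perp$ and the vectors $\partial_kf$ span $H$.

Each $\partial_k$ kills $\phi_1$, $\phi_2$ and $\mathbb L$. Differentiating $\Lambda f\in E$ therefore gives
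$$\Lambda(\partial_kf)+(\partial_k\tau)\big(0,(\langle f,\chi_i\phi_2\rangle)_i\big)\in E.$$
Thus $\dim\Lambda H\le d+1<2d$, contradicting Step 1.

**Step 4: extension to $B$.** We have shown that $\phi_0$ is proportional to some $\phi_k$. Any two choices of $(S,\lambda)$ are connected by exchanging one point or moving one unit of $\lambda$ at a time. Consecutive choices share two points and two labels, and the corresponding odds ratio determines $k$. So $k$ is constant, and $z\sim\kappa_k$ on $B'$. Rescale the rows and columns of $z$ so that $z=\kappa_k$ there.

For $x\in B\setminus B'$, put $\alpha(c)=z(x,c)/\kappa_k(x,c)$. If $\alpha$ is not constant, choose a balanced $\lambda$ on whose support it is not constant. After deleting at most $C$ points of $B'$, the true entries on the rest are algebraically independent over $\mathbb Q(s_x,\alpha)$. Let $S$ consist of $x$ and $n-1$ of the remaining points.

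The vectors $\phi_{S,\lambda}(\kappa_k)$ and $\phi_{S,\lambda}(z)=\alpha(y_x)\phi_{S,\lambda}(\kappa_k)$ are independent. By Lemma C.1, they remain so when the other $K-1$ true vectors are added. This contradicts the hypothesis. Hence $\alpha$ is constant, and $z\sim\kappa_k$ on $B$. ∎

**Proof of Theorem 5.2, part 1.** If $n=2$, then $K=1$ and Theorem 4.2 applies. Let $n\ge3$. By richness, for almost every $\pi$, some positive multiple of the array $w$ in (3) has entries that are algebraically independent over $\mathbb Q(\kappa)$. Replace $w$ by this multiple.

Consider a competitor with the same $T_n$ and at most $K$ concepts $z_l$. Let $V'_{S,\lambda}$ be the span of their vectors. Call an $n$-set $S$ *bad* if $V_{S,\lambda}\ne V'_{S,\lambda}$ for some balanced $\lambda$.

For such a pair, $V_{S,\lambda}\not\subseteq V'_{S,\lambda}$, because $\dim V_{S,\lambda}=K$. By (4), the weights $(w_{(S,\lambda),k})_k$ then satisfy a nontrivial linear equation over $\mathbb Q(\kappa,z)$. Different sets $S$ involve disjoint entries of $w$, and adjoining $z$ lowers transcendence degree by at most $KCD$. There are therefore at most $KCD$ bad sets.

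Fix three points $x_1,x_2,x_3$, and choose a set $B_0$ of $D_0-1$ other points uniformly at random. A given $n$-set lies in $B_0\cup\{x_i\}$ with probability at most $(2D_0/D)^{n-1}$. Since $K\le C^n$, the probability that one of these three sets contains a bad set is at most
$$3KCD\Big(\frac{2D_0}D\Big)^{n-1}\le3C^2D\Big(\frac{2CD_0}D\Big)^{n-1}\le\frac{12C^4D_0^2}D<1.$$

For some $B_0$, Lemma E.1 thus applies to each $z_l$ on all three sets. Their overlap fixes the index $k$ and the label factor up to scale. Hence $z_l\sim\kappa_k$ on $\{x_1,x_2,x_3\}$. Keeping $x_1,x_2$ fixed and varying $x_3$ gives $z_l\sim\kappa_k$ on $\mathcal X$. All $K$ true concepts occur among the $z_l$, because $\dim V'_{S,\lambda}=K$ when $S$ is not bad. ∎

**Proof of Theorem 5.2, part 2.** The space of symmetric arrays on $(\mathcal X\times[C])^n$ is a direct sum over margins. The coordinates of one summand are the contingency tables with that margin. There are at most $N$ of them, since each arises from a word of the corresponding type.

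These coordinates of $\kappa^{\otimes n}$ are distinct monomials. As in Lemma C.1, $K\ge N$ generic concepts therefore span every summand. By richness, the linear map
$$\pi\mapsto\sum_{k,j}\pi_{k,j}P_{k,j}^{\otimes n}$$
is onto the space of symmetric arrays.

Replace each $\kappa_k$ by a nearby $\kappa_k'$, keep the shifts, and renormalize the client densities. The map changes continuously and remains onto. It therefore takes the value $T_n$ at some $\pi'$ close to $\pi$. For a small enough perturbation $\pi'$ is positive, and comparing total masses shows that it sums to one. This is a federation with concepts $\kappa_k'$ and the same $T_n$. ∎
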